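# Layerwise Training of Affine Coupling Flows in Dimension-Free Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine coupling flows are known to remove the Gaussian part of the maximum likelihood loss at a rate that does not deteriorate with the dimension $d$. Whether this extends to non-Gaussian data has remained open. We show that the answer depends on how a layer splits the coordinates. For any data law with bounded second moment and Fisher information at most $J$ per coordinate, we build a flow, one layer at a time, whose excess loss is at most $\epsilon$ per coordinate. Its depth is polynomial in $J/\epsilon$ and independent of $d$, once $d$ exceeds a polynomial in $J/\epsilon$. Each layer follows a random rotation, moves a small fraction of the coordinates, and is fitted by least squares. No padding, log-concavity or isoperimetry is required. We also obtain dimension-free rates for greedy likelihood training: in Wasserstein distance for the plain loss, and in relative entropy for a penalized loss. In contrast, if layers move a fixed fraction of the coordinates, such as the usual one half, plain greedy training can need $\Omega(d/\ln d)$ layers to reach a constant accuracy.

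## 1 Introduction

Normalizing flows are a standard tool for density estimation, generative modeling and variational inference [20]. A widely used design alternates rotations with affine coupling layers [5, 6, 13]. Such a layer freezes some coordinates and uses them to shift and rescale the others, so its inverse and Jacobian determinant are explicit.

Given a data law $\mu_0$ on $\mathbb R^d$, maximum likelihood training solves
$$\min_f F[f_\#\mu_0],\qquad F[\mu]:=\mathrm{KL}(\mu\,\|\,\gamma),\qquad \gamma:=\mathcal N(0,I_d), \tag{1}$$
over compositions $f$ of such layers. The objective equals $\mathrm{KL}(\mu_0\|f^{-1}_\#\gamma)$, the excess negative log-likelihood of the model. This loss is customarily reported per coordinate, so the goal is $F\le\epsilon d$.

Convergence rates for (1) have been studied in the layerwise setting, where layers are added one at a time. Draxler, Schnörr and Köthe [8] split $F$ into a part determined by the first two moments and a non-Gaussian remainder. They proved that the first part decays geometrically under random rotations, at a rate that does not deteriorate with $d$. By comparison, Gaussianization, which transforms coordinates separately, needs $\Omega(d)$ layers even for Gaussian data [7]. For general data, greedy coupling layers are known to converge in a weak sense [9], but no rate is given. This leaves the following question.

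> *For non-Gaussian data, can a coupling flow be trained layer by layer with a number of layers that does not depend on the dimension?*

There are two obstacles. First, the displacement of a layer depends on the coordinates being moved only through a scale factor, so a layer cannot follow the Wasserstein gradient of $F$. Second, an invertible map can push non-Gaussian structure to small scales, where later layers do not detect it. Controlling derivatives of the density through many layers is difficult without losing factors of $d$.

For the first obstacle, we use the fact that deleting a random subspace from a vector acts like adding Gaussian noise. The frozen coordinates are therefore a suitable input for a denoiser. For the second, we track the entropy that the current law would gain if a little noise were added. This quantity measures the loss hidden at small scales, and we prove that our layers almost do not increase it.

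**Contributions.**

- **Algorithm.** We introduce *Denoising Coupling Descent* (DCD). Each layer is fitted by one least-squares regression, and applying it takes one evaluation of the fitted function.
- **Upper bounds.** DCD reaches $F\le\epsilon d$ with $\widetilde O((J/\epsilon)^9)$ layers and tolerates mean-square regression error (Theorem 5). The same descent lemma gives dimension-free rates for greedy likelihood training (Theorem 8). To our knowledge, these are the first dimension-free rates for layerwise coupling flows that cover the non-Gaussian part of the loss.
- **Lower bound.** Our layers move a fraction $\alpha$ of the coordinates that shrinks with $\epsilon$. For plain greedy training this is necessary, even with optimized rotations (Theorem 9).

Table 1 collects these results.

**Table 1.** Depth of layerwise coupling flows. Here $Kd$ bounds the initial loss, and $\widetilde O$ hides powers of $\ln(eJ/\epsilon)$. Our upper bounds require $d$ to exceed a polynomial in $J/\epsilon$ or $K/\epsilon$.

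| Training rule | Fraction moved | Error | Layers |
|---|---|---|---|
| Whitening [8] | $1/2$ | Gaussian part of $F$ | $O(\ln(1/\epsilon))$ |
| Greedy [9] | $1/2$ | weak convergence | no rate |
| DCD (Theorem 5) | $\mathrm{poly}(\epsilon/J)$ | $F/d$ | $\widetilde O(J^9/\epsilon^9)$ |
| Greedy (Theorem 8) | $\mathrm{poly}(\epsilon/K)$ | $\mathbb W_2^2/d$ | $O(K^{10}/\epsilon^{10})$ |
| Penalized greedy (Theorem 8) | $\mathrm{poly}(\epsilon/J)$ | $F/d$ | $\widetilde O(J^{10}/\epsilon^{20})$ |
| Greedy (Theorem 9) | fixed | $\mathbb W_2^2/d$ or $F/d$ | $\Omega(d/\ln d)$ |

**Organization.** Section 2 defines coupling layers and the smoothing we use. Sections 3 and 4 analyze denoising and greedy training. Section 5 gives the hard example. Deferred proofs are in the appendices.

### 1.1 Related Work

- **Expressivity of coupling flows.** Coupling flows are universal approximators [22]. Three layers suffice in Wasserstein distance if they may be nearly singular [14]. Log-concave laws padded with Gaussian coordinates admit well-conditioned approximations [15]. These results design all layers jointly and give no rate for layerwise training. The works closest to ours are [8, 9]. Layerwise rates are known when each block may implement a full Wasserstein proximal step [4], which a coupling layer cannot do.

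- **Coordinate methods on measures.** Xu and Li [26] analyze pushforward updates restricted to a random coordinate. We use a block version of that update and the same outline of proof: expected one-step descent, followed by a Polyak–Łojasiewicz inequality. Their theorems do not apply here, because they require a Wasserstein-smooth objective and allow the displacement to depend on all coordinates.

- **Regularized diffusion.** The mean velocity of our layers is minus the Wasserstein gradient of a smoothed relative entropy. Velocities of this type define blob methods [3, 16], whose analysis also uses the unsmoothed entropy as an auxiliary functional. The regression is denoising score matching [23], and the dynamics is related to the probability flow of diffusion models [19]. Our lower bound uses the soft-covering phenomenon for random codebooks [12, 25].

## 2 Preliminaries

Throughout, $C$ denotes a universal constant that may change from line to line, and $h$ denotes differential entropy. We identify laws with their densities. All choices made by an algorithm are assumed measurable.

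### 2.1 Review of Affine Coupling Layers

**Definition 1 (Affine coupling layer).** Let $Q$ be orthogonal, and write $Qx=(z_P,z_A)\in\mathbb R^{d-k}\times\mathbb R^k$ for the *passive* and *active* coordinates. An affine coupling layer with rotation $Q$ is a map
$$f(x)=Q^\top\big(z_P,\ \mathsf a(z_P)\odot z_A+\mathsf b(z_P)\big),$$
where $\mathsf a,\mathsf b$ are measurable and $\mathsf a$ has positive entries. We write $\alpha=k/d$, and $\Pi$ for the orthogonal projection onto the active subspace.

The factor $Q^\top$ can be merged with the next rotation, so this is the usual architecture. Set $\det\nabla f=\prod_j\mathsf a_j$. For $X\sim\mu$ with $F[\mu]<\infty$, a change of variables conditionally on $z_P$ gives
$$F[f_\#\mu]-F[\mu]=\mathbb E\Big[\tfrac12|f(X)|^2-\tfrac12|X|^2-\ln\det\nabla f(X)\Big]. \tag{2}$$
For fixed $Q$, minimizing conditionally on $z_P$ yields the *greedy layer* [9]:
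$$z_j\mapsto \frac{z_j-m_j(z_P)}{\sigma_j(z_P)}\qquad\text{for each active }j, \tag{3}$$
where $m_j$ and $\sigma_j^2$ are the conditional mean and variance of $z_j$ given $z_P$.

### 2.2 Entropy and Smoothing

We use four standard facts.

- **(F1)** The Gaussian logarithmic Sobolev inequality [11]: $F[\nu]\le\frac12\int|\nabla\ln(\nu/\gamma)|^2d\nu$.
- **(F2)** Talagrand's inequality [21]: $\mathbb W_2^2(\nu,\gamma)\le2F[\nu]$.
- **(F3)** The Donsker–Varadhan inequality [10]: $\mathbb E_\nu\psi\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^\psi$.
- **(F4)** Stam's inequality and de Bruijn's identity [1, 18]: if $X$ has finite second moment and Fisher information at most $Jd$, and $G\sim\gamma$ is independent of $X$, then $h(X)\ge\frac d2\ln(2\pi e/J)$ and $h(X+\sqrt tG)-h(X)\le tJd/2$.

**Definition 2 (Smoothing and roughness).** Fix $\delta\in(0,1]$. Let $X\sim\mu$, $S\sim\mathrm{Unif}[\delta,2\delta]$ and $G\sim\gamma$ be independent. Set $W=\sqrt SG$ and $Y=X+W$. We write $\mu^\delta$ for the law of $Y$ and $s=\nabla\ln\mu^\delta$ for its score. The *roughness* of $\mu$ is
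$$H[\mu]:=h(\mu^\delta)-h(\mu).$$

Note that $\mathbb E|W|^2=3\delta d/2$. We randomize the variance because Gaussians with slightly different variances are nearly singular in high dimension. Averaging over $S$ makes the smoothing stable under the extra noise created by a random projection.

**Definition 3 (Accurate score estimate).** Let $R=\sqrt{d/\delta}$. A measurable $\hat s:\mathbb R^d\to\mathbb R^d$ is *$\zeta$-accurate for $\mu$* if $|\hat s|\le R$ everywhere and $\mathbb E|\hat s(Y)-s(Y)|^2\le\zeta d$.

Our bounds in relative entropy need one assumption, which concerns only the data.

**Assumption 1.** $\int|x|^2d\mu_0\le2d$ and $\int|\nabla\ln\mu_0|^2d\mu_0\le Jd$, for some $J\ge1$.

The first condition is a normalization. The second holds with $J=\max(1,\sigma^{-2})$ for any law convolved with $\mathcal N(0,\sigma^2I_d)$, however multimodal.

**Proposition 4 (Properties of smoothing).** *Suppose $F[\mu]<\infty$.*

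*(a) $H[\mu]\ge0$, $\ F[\mu]=F[\mu^\delta]+H[\mu]-3\delta d/4$, and $\mathbb E|X|^2\le4F[\mu]+2d$.*

*(b) $s(Y)=-\mathbb E[G/\sqrt S\mid Y]$, and $y\mapsto\ln\mu^\delta(y)+|y|^2/(2\delta)$ is convex.*

*(c) The projection of $s$ onto the ball of radius $R$ is $(\delta d)^{-1}$-accurate.*

*(d) If $\mu$ satisfies Assumption 1 and $d\ge\delta^{-2}$, then $F[\mu]\le\frac d2\ln(eJ)$ and $H[\mu]\le2\delta Jd$.*

The proof is in Appendix B.1. By (b) and (c), an accurate estimate is obtained by regressing $-G/\sqrt S$ on $Y$ and projecting the output onto the ball.

## 3 Denoising Coupling Descent (DCD)

Let $\hat s$ be a score estimate for the current law. Independently draw a Haar rotation $Q$, a variance $S_0\sim\mathrm{Unif}[\delta,2\delta]$ and a vector $G_0\sim\gamma$. These become fixed parameters of the layer. Define
$$y(x)=\frac{x-\Pi x}{1-\alpha},\qquad g(x)=\hat s\big(y(x)+\sqrt{S_0}\,G_0\big),\qquad r(x)=\mathrm{clip}\Big(\frac{g(x)\cdot G_0}{d\sqrt{S_0}}\Big), \tag{4}$$
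where clip is the projection onto $[-1/\delta,1/\delta]$. The layer is
$$f(x)=x-\eta D(x),\qquad D(x)=\Pi\big(g(x)+(1+r(x))\,x\big). \tag{5}$$

All parameters are determined by $\delta$. For a universal constant $c_0\in(0,1/4]$, fixed in Appendix A, we take
$$\eta=c_0\delta^4,\qquad k=\lceil c_0^2\delta^5d\rceil,\qquad \tau:=\eta\alpha,\qquad\text{and assume}\quad d\ge d_0(\delta):=(c_0^2\delta^5)^{-3}. \tag{6}$$
Then $c_0^2\delta^5\le\alpha\le2c_0^2\delta^5\le1/2$, $\ d\ge\max(\alpha^{-3},\delta^{-2})$, and $\tau\ge c_0^3\delta^9$.

The functions $g$ and $r$ depend only on the passive coordinates, and $|\eta(1+r)|\le2c_0\delta^3\le1/2$. Hence (5) is a deterministic affine coupling layer with scale factors close to one.

> **Algorithm 1: Denoising Coupling Descent (DCD)**
>
> **Input:** data law $\mu_0$, noise level $\delta$, accuracy $\zeta$, depth $T$. Set $\eta,k$ by (6).
>
> **For** $t=0,\dots,T-1$:
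> 1. Fit an estimate $\hat s$ that is $\zeta$-accurate for $\mu_t$.
> 2. Draw fresh $(Q,S_0,G_0)$ and form $f_t$ by (4)–(5).
> 3. Set $\mu_{t+1}=(f_t)_\#\mu_t$.

**Theorem 5 (Convergence of DCD).** *Let $\mu_0$ satisfy Assumption 1, let $\epsilon\in(0,1]$, and set*
$$L=\ln\frac{eJ}{\epsilon},\qquad \delta=\frac{\epsilon}{48JL^2},\qquad\zeta=\frac{\epsilon}{12L}.$$
*If $d\ge d_0(\delta)$, then after $T=\lceil L/\tau\rceil=O\big((J/\epsilon)^9L^{19}\big)$ layers, the flow $f=f_{T-1}\circ\cdots\circ f_0$ satisfies*
$$\mathbb E\,\mathrm{KL}\big(\mu_0\,\|\,f^{-1}_\#\gamma\big)=\mathbb E\,F[\mu_T]\le\epsilon d.$$

Estimates of this accuracy exist by Proposition 4(c), since $(\delta d)^{-1}\le\delta\le\zeta$.

The proof rests on two statements. The first says that a random layer reproduces, on average, a smoothed vector field together with its divergence.

**Proposition 6 (Mean of a random layer).** *Let $\alpha\le1/2$, $d\ge\alpha^{-3}$ and $|\hat s|\le R$. Put $u(x)=\mathbb E\,\hat s(x+W)$ and $q=\operatorname{div}u/d$. For every $x\in\mathbb R^d$, with expectations over $(Q,S_0,G_0)$,*
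$$\big|\mathbb ED(x)-\alpha(u(x)+x)\big|\le C\alpha^{3/2}\delta^{-1}(\sqrt d+|x|), \tag{7}$$
$$|\mathbb Er(x)-q(x)|\le C\alpha^{1/2}\delta^{-3/2}(1+|x|/\sqrt d), \tag{8}$$
$$\mathbb E|D(x)|^2\le C\alpha\delta^{-2}(d+|x|^2). \tag{9}$$

The second says that the layer removes the loss that survives smoothing and creates almost no roughness.

**Lemma 7 (Descent lemma).** *Assume (6). Let $F[\mu]<\infty$, let $\hat s$ be $\zeta$-accurate for $\mu$, and let $f$ be the random layer (5). With $\mathcal E=\zeta d+2\delta(d+F[\mu])$,*
$$\mathbb E\,F[f_\#\mu]\le F[\mu]-\tau F[\mu^\delta]+\tau\mathcal E, \tag{10}$$
$$\mathbb E\,H[f_\#\mu]\le H[\mu]+\tau\mathcal E. \tag{11}$$

Lemma 7 is proved in Appendix A and Proposition 6 in Appendix B.2.

*Proof of Theorem 5.* Write $F_t=\mathbb EF[\mu_t]/d$ and $H_t=\mathbb EH[\mu_t]/d$. By Proposition 4(d), $F_0\le\frac12\min(L,J)$ and $H_0\le\epsilon/24$.

Put $\omega=\epsilon/(6L)$. Whenever $F_t\le L$, the error term of Lemma 7 at step $t$ satisfies
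$$\mathbb E\,\mathcal E/d=\zeta+2\delta(1+F_t)\le\zeta+4\delta L\le\omega .$$
Since $F[\mu_t^\delta]\ge0$, (10) then gives $F_{t+1}\le F_t+\tau\omega$. As $\tau T\le2L$, induction shows that $F_t\le L/2+\epsilon/3\le L$ for all $t\le T$. Now (11) yields
$$H_t\le\epsilon/24+\epsilon/3=3\epsilon/8\qquad(t\le T).$$

By Proposition 4(a), $F[\mu_t^\delta]\ge F[\mu_t]-H[\mu_t]$. Substituting this in (10),
$$F_{t+1}\le(1-\tau)F_t+\tau(3\epsilon/8+\omega).$$
Therefore $F_T\le e^{-L}J/2+3\epsilon/8+\epsilon/6\le\epsilon$. ∎

The Fisher information enters only at $t=0$. No derivative of a later density $\mu_t$ is needed.

## 4 Greedy Coupling Descent (GCD)

We now let each layer minimize a loss directly. For $\lambda\ge0$, consider the composite objective
$$\Phi[\mu]=F[\mu]+\lambda H[\mu].$$
For $\lambda=0$ this is layerwise maximum likelihood, and (3) is the exact minimizer. For $\lambda>0$, recall that entropy is the minimum of cross-entropy. Up to a constant independent of $f$,
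$$\Phi[f_\#\mu]=\min_\pi\ \mathbb E\Big[\tfrac12|f(X)|^2-(1+\lambda)\ln\det\nabla f(X)-\lambda\ln\pi(f(X)+W)\Big],$$
where $\pi$ ranges over probability densities. The penalized step is thus a joint minimization of an expected loss over $f$ and $\pi$.

> **Algorithm 2: Greedy Coupling Descent (GCD)**
>
> **Input:** data law $\mu_0$, noise level $\delta$, penalty $\lambda$, depth $T$. Set $k,\tau$ by (6).
>
> **For** $t=0,\dots,T-1$:
> 1. Draw a fresh Haar rotation $Q$.
> 2. Choose a layer $f_t$ with rotation $Q$ that does not increase $\Phi$ and minimizes $\Phi[f_\#\mu_t]$ to within $\tau\delta d$.
> 3. Set $\mu_{t+1}=(f_t)_\#\mu_t$.

**Theorem 8 (Convergence of GCD).** *Let $\epsilon\in(0,1]$. In each case below, assume $d\ge d_0(\delta)$ and take $T=\lceil1/(\tau\delta)\rceil=O(\delta^{-10})$.*

- **Plain likelihood.** *Suppose only that $F[\mu_0]\le Kd$, with $K\ge1$. For $\lambda=0$ and $\delta=\epsilon/(43K)$,*
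$$\frac1T\sum_{t<T}\mathbb E\,\mathbb W_2^2(\mu_t,\gamma)\le\epsilon d.$$
- **Penalized likelihood.** *Suppose Assumption 1 holds, and let $L=\ln(eJ/\epsilon)$. For $\lambda=2L/\epsilon$ and $\delta=\epsilon^2/(60JL^2)$,*
$$\frac1T\sum_{t<T}\mathbb E\,F[\mu_t]\le\epsilon d.$$

*Proof.* Write $\Phi_0=\Phi[\mu_0]$. Since $\Phi$ does not increase and $F,H\ge0$, we have $F[\mu_t]\le\Phi_0$ and $\lambda H[\mu_t]\le\Phi_0$.

Compare $f_t$ with the layer (5) built from the same rotation and the $\delta$-accurate estimate of Proposition 4(c). Adding (10), $\lambda$ times (11), and the tolerance gives
$$\mathbb E\big[\Phi[\mu_{t+1}]\mid\mu_t\big]\le\Phi[\mu_t]-\tau F[\mu_t^\delta]+4(1+\lambda)\tau\delta(d+\Phi_0).$$
Summing over $t$ and using $\tau T\ge1/\delta$,
$$\frac1T\sum_{t<T}\mathbb EF[\mu_t^\delta]\le5(1+\lambda)\delta(d+\Phi_0). \tag{12}$$

- **Plain likelihood.** The right side of (12) is at most $10\delta Kd$. The triangle inequality and (F2) give $\mathbb W_2^2(\mu_t,\gamma)\le3\delta d+4F[\mu_t^\delta]$. The average is therefore at most $43\delta Kd=\epsilon d$.
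- **Penalized likelihood.** Proposition 4(d) gives $\Phi_0\le(L/2+2\lambda\delta J)d\le Ld$, so $H[\mu_t]\le\epsilon d/2$. Since $1+\lambda\le3L/\epsilon$, the right side of (12) is at most $30L^2\delta d/\epsilon\le\epsilon d/2$. Finally, $F[\mu_t]\le F[\mu_t^\delta]+H[\mu_t]$ by Proposition 4(a). ∎

The same proof applies if the rotation is optimized together with the layer.

## 5 A Hard Example for a Fixed Split

In Theorems 5 and 8, the active fraction $\alpha$ tends to zero with $\epsilon$. The following example shows that plain greedy training cannot avoid this.

**Theorem 9 (Lower bound).** *Fix $\alpha_0\in(0,1)$. There is $c=c(\alpha_0)>0$ such that, for all sufficiently large $d$ and all $k$ with $\alpha_0d\le k<d$, some mixture*
$$\mu_0=\frac1N\sum_{i=1}^N\mathcal N\big(w_i,\tfrac12I_d\big)$$
*satisfies Assumption 1 with $J=2$ and has the following property. For every sequence of rotations, the iterates of the greedy layers (3) obey*
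$$2F[\mu_t]\ \ge\ \mathbb W_2^2(\mu_t,\gamma)\ \ge\ \frac{\alpha_0^2}{1600}\,d\qquad\text{for all }t\le\frac{cd}{\ln d}.$$

Taking $\alpha_0=1/2$ shows that the dimension-free behavior of the usual split on Gaussian data does not extend to smooth non-Gaussian data.

The centers $w_i$ are random. There are too few of them to cover the typical set of $\gamma$ in dimension $d$, but enough to cover it in every subspace of dimension $d-k$. All the conditional moments in (3) are then exponentially close to their Gaussian values, and one layer amplifies the discrepancy by at most a factor $d^2$. Appendix C gives the proof.

## 6 Conclusion

Affine coupling flows can be trained layer by layer on non-Gaussian data with a depth that is independent of the dimension. It suffices that each layer move a small, accuracy-dependent fraction of the coordinates. For plain greedy training, no fixed fraction works at every accuracy.

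The upper bounds concern error per coordinate and require $d\ge d_0(\delta)$. Their exponents are large, and we do not claim that they are sharp. They also leave aside the sample complexity of fitting each layer and the conditioning of the whole composition. These are natural subjects for further work.

## Appendix A. Main Proof for DCD and GCD

*Proof of Lemma 7.* Let $X,W,Y$ be as in Definition 2, independent of the layer. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm of random vectors. Put
$$v=s(Y)+Y,\qquad \xi=\hat s(Y)-s(Y),\qquad \bar v=\mathbb E[v\mid X],\qquad M=d+\mathbb E|X|^2.$$
Proposition 4 gives $M\le4(d+F[\mu])$ and $\|v\|\le\sqrt{d/\delta}+\|Y\|\le C\sqrt{M/\delta}$.

We record two identities:
$$u(X)+X=\mathbb E[v+\xi\mid X],\qquad d\,\mathbb E[1+q(X)]=-\langle s(Y),v+\xi\rangle. \tag{13}$$
The first holds because $v+\xi=\hat s(Y)+Y$. For the second, differentiating the Gaussian kernel gives $d\,q(x)=\mathbb E[\hat s(x+W)\cdot G/\sqrt S]$. Also $d=\mathbb E[Y\cdot G/\sqrt S]$. Add these and apply Proposition 4(b).

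We also use the following inequality, valid for any square-integrable random vector $w$:
$$2\langle w-W,w+\xi\rangle=\|w+\xi-W\|^2+\|w\|^2-\|\xi\|^2-\|W\|^2\ \ge\ \|w\|^2-\big(\zeta+\tfrac32\delta\big)d. \tag{14}$$

Finally, (6) gives $\alpha^{1/2}\delta^{-3/2}\le2c_0\delta$ and $\eta\delta^{-3}=c_0\delta$.

**Step 1: upper bound for the loss.** The Jacobian determinant of the layer is $(1-\eta(1+r))^k$. By (2) and the inequality $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$,
$$\mathbb EF[f_\#\mu]-F[\mu]\le-\eta\,\mathbb E[X\cdot D(X)]+\frac{\eta^2}2\mathbb E|D(X)|^2+\tau d\,\mathbb E[1+r(X)]+\frac{4\tau\eta d}{\delta^2}.$$
Apply (7)–(9) conditionally on $X$. The errors total at most $C\tau(\alpha^{1/2}\delta^{-3/2}+\eta\delta^{-2})M$. By (13) and $X+s(Y)=v-W$,
$$\mathbb EF[f_\#\mu]-F[\mu]\le-\tau\langle v-W,v+\xi\rangle+Cc_0\tau\delta M. \tag{15}$$

**Step 2: lower bound for the smoothed loss.** Let $\varphi=\ln(\mu^\delta/\gamma)$, so that $\nabla\varphi(Y)=v$ and $\mathbb E\varphi(Y)=F[\mu^\delta]$. By Proposition 4(b), $\varphi+|\cdot|^2/(2\delta)$ is convex. Since $\mu^\delta$ is also bounded, $|\varphi|$ grows at most quadratically.

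Any law $\nu$ with finite second moment satisfies $F[\nu]=\mathrm{KL}(\nu\|\mu^\delta)+\int\varphi\,d\nu\ge\int\varphi\,d\nu$. Given the layer, $(f_\#\mu)^\delta$ is the law of $Y-\eta D(X)$. Hence
$$\mathbb EF[(f_\#\mu)^\delta]-F[\mu^\delta]\ge\mathbb E\big[\varphi(Y-\eta D(X))-\varphi(Y)\big]\ge-\eta\,\mathbb E[v\cdot D(X)]-\frac{\eta^2}{2\delta}\mathbb E|D(X)|^2.$$

By (7) and Cauchy–Schwarz, replacing $D(X)$ with $\alpha(u(X)+X)$ in the linear term costs at most
$$C\tau\alpha^{1/2}\delta^{-1}\sqrt M\,\|v\|\le C\tau\alpha^{1/2}\delta^{-3/2}M.$$
By (9), the quadratic term is at most $C\tau\eta\delta^{-3}M$. Using (13), we obtain
$$\mathbb EF[(f_\#\mu)^\delta]-F[\mu^\delta]\ge-\tau\langle\bar v,v+\xi\rangle-Cc_0\tau\delta M. \tag{16}$$

The constants $C$ do not depend on $c_0$. Fix $c_0$ so small that the error terms in (15) and (16) are each at most $\frac12\tau\delta(d+F[\mu])$.

**Step 3: conclusion.** Insert (14) with $w=v$ into (15). Since $\frac12\|v\|^2\ge F[\mu^\delta]$ by (F1), this proves (10).

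By Proposition 4(a), the change in $H$ is the change in the loss minus the change in the smoothed loss. Put $w=v-\bar v$. Subtracting (16) from (15),
$$\mathbb EH[f_\#\mu]-H[\mu]\le-\tau\langle w-W,v+\xi\rangle+\tau\delta(d+F[\mu]).$$
Both $w$ and $W$ have conditional mean zero given $X$, so they are orthogonal to $\bar v$. The inner product therefore equals $\langle w-W,w+\xi\rangle$. By (14), it is at least $-\frac12(\zeta+\frac32\delta)d$. This proves (11). ∎

## Appendix B. Proof of Auxiliary Results

The Gaussian Poincaré inequality and $\mathbb E|G|\le\sqrt d$ give
$$\mathbb E(|G|-\sqrt d)_+^2\le\operatorname{Var}|G|\le1. \tag{17}$$

### B.1 Proof of Proposition 4

**(a)** Fact (F3) with $\psi=|x|^2/4$ gives $\mathbb E|X|^2\le4F[\mu]+2d\ln2$. Adding independent noise does not decrease entropy, so $H\ge0$. The identity follows from $F[\nu]=-h(\nu)+\frac12\int|x|^2d\nu+\frac d2\ln2\pi$.

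**(b)** We have $\mu^\delta(y)=\mathbb E\big[(2\pi S)^{-d/2}e^{-|y-X|^2/(2S)}\big]$. Differentiation gives the formula for $s$. Since $S\ge\delta$, the function $\mu^\delta(y)e^{|y|^2/(2\delta)}$ is a mixture of log-convex functions. It is log-convex by Hölder's inequality.

**(c)** The squared distance to a ball is convex. By (b), Jensen's inequality and (17), the mean squared error of the projection is at most $\mathbb E(|G|/\sqrt\delta-R)_+^2\le1/\delta$.

**(d)** The bound on $F$ follows from (F4) and $\mathbb E|X|^2\le2d$. Next, (F4) and data processing give
$$H[\mu]=h(Y\mid S)-h(X)+I(S;Y)\le\delta Jd+I(S;W),$$
where $I$ denotes mutual information.

Let $\nu$ be the uniform mixture of $\mathcal N(0,\delta(1+i/d)I_d)$ over $i=1,\dots,d$. For each $S$, one of these variances lies in $[S,(1+1/d)S]$. Therefore
$$I(S;W)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,SI_d)\,\|\,\nu\big)\le\ln d+\tfrac d2\ln(1+1/d)\le\ln d+\tfrac12\le\sqrt d\le\delta d.\qquad∎$$

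### B.2 Proof of Proposition 6

The case $x=0$ is immediate from Steps 1 and 4 below, since then $y=0$. Assume $x\neq0$, and write $\hat x=x/|x|$, $\rho=|x|/\sqrt d$ and $y=y(x)$. Note that $d\ge8$.

**Step 1: regularity of $u$ and $q$.** Let $u_t(x)=\mathbb E\hat s(x+\sqrt tG)$ and $q_t=\operatorname{div}u_t/d$. For a unit vector $w$, with $\hat s$ evaluated at $x+\sqrt tG$,
$$\partial_wu_t=\frac{\mathbb E[(G\cdot w)\hat s]}{\sqrt t},\qquad q_t=\frac{\mathbb E[\hat s\cdot G]}{d\sqrt t},\qquad\partial_wq_t=\frac{\mathbb E[\hat s\cdot((G\cdot w)G-w)]}{d\,t}.$$
Also $\mathbb E|(G\cdot w)G-w|^2=d+1$. Let $(\psi,A)$ be either $(u,R)$ or $(q,1/\delta)$. For $t\ge\delta$, these formulas give $|\psi_t|\le A$ and $\operatorname{Lip}\psi_t\le2A/\sqrt\delta$.

Now $\psi=\delta^{-1}\int_\delta^{2\delta}\psi_t\,dt$. Adding Gaussian noise of variance $\sigma^2$ shifts the interval of integration by $\sigma^2$. Hence
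$$|\psi|\le A,\qquad\operatorname{Lip}\psi\le\frac{2A}{\sqrt\delta},\qquad|\mathbb E\psi(x+\sigma G)-\psi(x)|\le2A\min\Big(1,\frac{\sigma^2}\delta\Big)\le\frac{2A\sigma}{\sqrt\delta}. \tag{18}$$

**Step 2: geometry of the projection.** Write
$$\Pi\hat x=a\hat x+b\theta,\qquad a=|\Pi\hat x|^2,\qquad b=\sqrt{a(1-a)}.$$
By rotation invariance, $\theta$ is uniform on the unit sphere of $\hat x^\perp$ and independent of $a$. The variable $a$ has law $\mathrm{Beta}(\frac k2,\frac{d-k}2)$, with mean $\alpha$ and variance at most $2\alpha/d$. In this notation,
$$y=z-\ell\theta,\qquad z=\frac{1-a}{1-\alpha}\,x,\qquad\ell=\frac{b|x|}{1-\alpha},\qquad\mathbb E\ell^2\le4\alpha|x|^2.$$

On the plane spanned by $\hat x$ and $\theta$, the map $\Pi$ is the projection onto $n=\sqrt a\,\hat x+\sqrt{1-a}\,\theta$. Given $(a,\theta)$, it is a uniformly random projection of rank $k-1$ on the orthogonal complement. With $\beta=\frac{k-1}{d-2}\in[\alpha-\frac1d,\alpha]$, it follows that
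$$\begin{aligned}\mathbb E[\Pi\mid a,\theta]&=nn^\top+\beta(I-\hat x\hat x^\top-\theta\theta^\top)\\&=\beta I+(a-\beta)\hat x\hat x^\top+b(\hat x\theta^\top+\theta\hat x^\top)+(1-a-\beta)\theta\theta^\top.\end{aligned} \tag{19}$$

**Step 3: the projection acts as Gaussian noise.** Realize $-\theta$ as $G'_\perp/|G'_\perp|$, where $G'\sim\gamma$ is independent of $a$ and $G'_\perp$ is its component in $\hat x^\perp$. Put $\sigma=\ell/\sqrt{d-1}$, so that $\mathbb E\sigma\le C\rho\sqrt\alpha$. Then
$$|y-x-\sigma G'|\le2|a-\alpha|\,|x|+\sigma\big|\,|G'_\perp|-\sqrt{d-1}\,\big|+\sigma|G'\cdot\hat x|.$$
Since $\mathbb E(|G'_\perp|-\sqrt{d-1})^2\le2$, the right side has mean at most $C\rho\sqrt\alpha$. By (18), $|\mathbb E\psi(y)-\psi(x)|\le CA\rho\sqrt{\alpha/\delta}$. That is,
$$|\mathbb Eu(y)-u(x)|\le C\alpha^{1/2}\delta^{-1}|x|,\qquad|\mathbb Eq(y)-q(x)|\le C\alpha^{1/2}\delta^{-3/2}\rho. \tag{20}$$

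**Step 4: proof of (8).** Given $Q$, the mean of $g(x)$ is $u(y)$, and the mean of $r(x)$ before clipping is $q(y)$. Clipping changes $r(x)$ by at most $(|G_0|-\sqrt d)_+/(\delta\sqrt d)$. By (17),
$$\big|\mathbb E[r(x)\mid Q]-q(y)\big|\le\frac1{\delta\sqrt d}. \tag{21}$$
Together with (20) and $d^{-1/2}\le\alpha^{3/2}$, this proves (8).

**Step 5: proof of (7).** By (19), (21) and $\mathbb E\Pi x=\alpha x$, the vector $\mathbb ED(x)-\alpha x$ lies within distance $\rho/\delta$ of
$$\beta\,\mathbb Eu(y)+\mathbb E\big[(a-\beta)\,\hat x\cdot u(y)\big]\hat x+\mathbb E[\chi\theta]+\mathbb E\big[b\,\theta\cdot u(y)+a|x|q(y)\big]\hat x, \tag{22}$$
where $\chi=b\,\hat x\cdot u(y)+(1-a-\beta)\,\theta\cdot u(y)+b|x|q(y)$.

By (20), the first term differs from $\alpha u(x)$ by at most $R/d+C\alpha^{3/2}\delta^{-1}|x|$. The second has norm at most $CR/\sqrt d$. For the third, $|\chi|\le2R+|x|/\delta$, and $\mathbb E(w\cdot\theta)^2\le1/(d-1)$ for every unit vector $w$. Cauchy–Schwarz gives $|\mathbb E[\chi\theta]|\le C(1+\rho)/\delta$.

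The two parts of the fourth term nearly cancel, which is the purpose of the scale term $r$. The divergence theorem on the $(d-2)$-dimensional unit sphere of $\hat x^\perp$, applied to $\theta\mapsto u(z-\ell\theta)$, gives
$$(d-2)\,\mathbb E[\theta\cdot u(y)\mid a]=-\ell\,\mathbb E\big[d\,q(y)-\hat x^\top\nabla u(y)\hat x-\theta^\top\nabla u(y)\theta\ \big|\ a\big].$$
Let $\vartheta=\frac{(1-a)d}{(1-\alpha)(d-2)}$. Then $\frac{b\ell d}{d-2}=a|x|\vartheta$, with $\vartheta\le3$ and $\mathbb E|1-\vartheta|\le C/\sqrt d$. By (18),
$$\Big|\mathbb E\big[b\,\theta\cdot u(y)+a|x|q(y)\big]\Big|\le|x|\,\mathbb E\Big[\frac{|1-\vartheta|}{\delta}+\frac{2\vartheta\operatorname{Lip}u}{d}\Big]\le\frac{C\rho}\delta .$$

The total error is at most $C\alpha^{3/2}\delta^{-1}|x|+C(1+\rho)/\delta$. Since $1\le\alpha^{3/2}\sqrt d$, this proves (7).

**Step 6: proof of (9).** The vector $g=g(x)$ depends on $Q$ only through $(a,\theta)$. By (19),
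$$\mathbb E|\Pi g|^2\le\beta R^2+\mathbb E(n\cdot g)^2\le3\alpha R^2+2\,\mathbb E(\theta\cdot g)^2.$$

Condition on $a$ and $S_0$. Then $g=\hat s(z+Z)$, where $Z=-\ell\theta+\sqrt{S_0}G_0$. The law of $(\theta,Z)$ has relative entropy $\ell^2/(2S_0)$ with respect to the product law of $(\theta,\sqrt{S_0}G_0)$.

For fixed $|w|\le1$, the even moments of $\sqrt{d-1}\,\theta\cdot w$ are at most those of a standard Gaussian. Hence $\mathbb Ee^{(d-1)(\theta\cdot w)^2/4}\le\sqrt2$. Fact (F3) now gives
$$\frac{d-1}{4R^2}\,\mathbb E\big[(\theta\cdot g)^2\mid a,S_0\big]\le\frac{\ell^2}{2\delta}+\ln\sqrt2 .$$
Using $\mathbb E\ell^2\le4\alpha|x|^2$ and $\alpha d\ge1$, we obtain $\mathbb E|\Pi g|^2\le C\alpha\delta^{-2}(d+|x|^2)$. Finally, $\mathbb E|(1+r)\Pi x|^2\le4\delta^{-2}\alpha|x|^2$. This proves (9). ∎

## Appendix C. Details for the Hard Example

*Proof of Theorem 9.* Throughout, $d$ is large in terms of $\alpha_0$. Take $N=\lceil2^{(1-\alpha_0/2)d/2}\rceil$. For a density $\nu$, written in the coordinates $z=Qx$, define
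$$\Delta_Q(\nu)=\sum_{j\text{ active}}\int\Big(\Big|\int z_j\,\nu\,dz_A\Big|+\Big|\int(z_j^2-1)\,\nu\,dz_A\Big|\Big)dz_P .$$
If $m_j$ and $\sigma_j$ are the conditional moments of $\nu$ in (3), then
$$\Delta_Q(\nu)=\sum_{j\text{ active}}\mathbb E_\nu\,\omega_j,\qquad\omega_j:=|m_j|+|m_j^2+\sigma_j^2-1|.$$

**Step 1: choice of the centers.** Let $\phi$ be the density of $\mathcal N(0,\frac12I_{d-k})$, and define
$$\Psi(w)=\big(w_j\,\phi(\cdot-w_P),\ (w_j^2-\tfrac12)\,\phi(\cdot-w_P)\big)_{j\text{ active}},$$
normed by the sum of the $L^1$ norms of its $2k$ entries. For a mixture with centers $w_1,\dots,w_N$, we have $\Delta_Q(\mu_0)=\|N^{-1}\sum_i\Psi(Qw_i)\|$.

First draw the centers independently from $\mathcal N(0,\frac12I_d)$, and fix $Q$. At each point $z_P$, every entry of $\Psi(Qw_i)$ has mean zero. The von Bahr–Esseen inequality [24] states that $\mathbb E|\sum_i\xi_i|^\kappa\le2\sum_i\mathbb E|\xi_i|^\kappa$ for independent centered variables and $\kappa\in[1,2]$. For $w\sim\mathcal N(0,\frac12I_d)$, the factors $w_j$ and $w_j^2-\frac12$ are independent of $w_P$ and have $L^2$ norm at most one. A Gaussian integral gives
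$$\int\big(\mathbb E\,\phi(z_P-w_P)^\kappa\big)^{1/\kappa}dz_P=(1+\kappa)^{\frac{(d-k)(\kappa-1)}{2\kappa}} .$$
Consequently,
$$\mathbb E\Delta_Q(\mu_0)\le4k\Big(\frac{(1+\kappa)^{(d-k)/2}}N\Big)^{(\kappa-1)/\kappa}.$$
Choose $\kappa\in(1,2)$ with $(1+\kappa)^{1-\alpha_0}<2^{1-\alpha_0/2}$. The bound is then exponentially small in $d$.

Now project every center onto the ball of radius $2\sqrt d$. Since $\|\Psi(w)\|\le C(d+|w|^2)$, a Gaussian tail bound shows that this changes $\mathbb E\Delta_Q(\mu_0)$ by at most $e^{-d}$. On the ball, $\Psi$ is bounded by $Cd$ and is $Cd$-Lipschitz.

Changing one center thus changes $\Delta_Q(\mu_0)$ by at most $Cd/N$. By the bounded differences inequality [17],
$$\mathbb P\big(\Delta_Q(\mu_0)>\mathbb E\Delta_Q(\mu_0)+N^{-1/4}\big)\le\exp\big(-\sqrt N/(Cd^2)\big).$$
Moreover, $Q\mapsto\Delta_Q(\mu_0)$ is $Cd^{3/2}$-Lipschitz in operator norm. The orthogonal group has an $N^{-1/4}$-net of size at most $(3N^{1/4})^{d^2}=e^{O(d^3)}$.

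A union bound over the net, together with Markov's inequality for $N^{-1}\sum_i|w_i|^2$, yields centers with
$$|w_i|\le2\sqrt d,\qquad\int|x|^2d\mu_0\le2d,\qquad\sup_Q\Delta_Q(\mu_0)\le e^{-c_1d}, \tag{23}$$
for some $c_1=c_1(\alpha_0)\in(0,1]$. Fix these centers. Fisher information is convex, so Assumption 1 holds with $J=2$.

**Step 2: stability under greedy layers.** Let
$$E_t=\int(d+|x|^2)\,|\mu_t-\mu_0|\,dx.$$
Let $f$ be the greedy layer for $\mu_t$, with an arbitrary rotation $Q$. Set $(m_j,\sigma_j)=(0,1)$ wherever the conditional moments are undefined or degenerate, which is a $\mu_t$-null set. By (23) and $|z_j|+|z_j^2-1|\le2+2z_j^2$,
$$\Delta_Q(\mu_t)\le e^{-c_1d}+2E_t. \tag{24}$$

We first apply $f$ to $\mu_0$. In one mixture component, given $z_P$, the active coordinates are independent with laws $\mathcal N(w,\frac12)$, where $|w|\le2\sqrt d$. The layer maps such a law to $\mathcal N\big(\frac{w-m_j}{\sigma_j},\frac1{2\sigma_j^2}\big)$.

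The $L^1$ distance between these two laws is at most $C(1+|w|)\min(1,\omega_j)$. For $\omega_j\le1/2$, this follows from Pinsker's inequality [2], because $|m_j|\le\omega_j$ and $|\sigma_j^2-1|\le\omega_j$. For $\omega_j>1/2$ it is trivial. Summing over $j$ and averaging over $z_P$ and the components,
$$\|f_\#\mu_0-\mu_0\|_1\le C\sqrt d\sum_j\mathbb E_{\mu_0}\min(1,\omega_j)\le C\sqrt d\,\big(\Delta_Q(\mu_t)+E_t\big).$$
Pushforward does not increase $L^1$ distance. With (24), this gives
$$\|\mu_{t+1}-\mu_0\|_1\le C\sqrt d\,(E_t+e^{-c_1d}). \tag{25}$$

Next, the layer changes the second moment by $\sum_j\mathbb E_{\mu_t}(1-m_j^2-\sigma_j^2)$, which is at most $\Delta_Q(\mu_t)$ in absolute value. Also $\int_{|x|>5\sqrt d}|x|^2d\mu_0\le e^{-d}$. Therefore
$$\begin{aligned}\int|x|^2|\mu_{t+1}-\mu_0|&=2\int|x|^2(\mu_0-\mu_{t+1})_++\int|x|^2(\mu_{t+1}-\mu_0)\\&\le50d\,\|\mu_{t+1}-\mu_0\|_1+2e^{-d}+E_t+\Delta_Q(\mu_t).\end{aligned}$$
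Combining this with (24) and (25),
$$E_{t+1}+e^{-c_1d}\le Cd^{3/2}(E_t+e^{-c_1d})\le d^2(E_t+e^{-c_1d}).$$
Since $E_0=0$, we conclude that $E_t\le e^{-c_1d/2}$ for all $t\le c_1d/(4\ln d)$.

**Step 3: distance from the Gaussian.** Let $b=\alpha_0/20$. For $j=1,2$, let $B_j$ be the union of the balls of radius $(1+jb)\sqrt{d/2}$ around the centers. Then $\mu_0(B_1)\to1$ as $d\to\infty$. By Step 2, $\mu_t(B_1)\ge3/4$ throughout the stated range of $t$.

A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Bounding the density of $\gamma$ on $\{|x|^2\ge(1-b)d\}$,
$$\gamma(B_2)\le\gamma\big(|x|^2<(1-b)d\big)+N\Big(\frac{(1+2b)^2e^b}2\Big)^{d/2}\le o(1)+2\big(e^{\alpha_0/4}\,2^{-\alpha_0/2}\big)^{d/2}\le\frac14 .$$

Under any coupling of $\mu_t$ and $\gamma$, with probability at least $1/2$ the first point lies in $B_1$ and the second lies outside $B_2$. The two points are then at distance at least $b\sqrt{d/2}$. Hence $\mathbb W_2^2(\mu_t,\gamma)\ge b^2d/4=\alpha_0^2d/1600$. The bound on $F$ follows from (F2). ∎
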